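\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{question}[theorem]{\bf Problem}
\newtheorem{defi}[theorem]{\bf Definition}
\newenvironment{pf}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cone}{\mathbf{cone}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title{A short proof of phase retrieval in a detectable union of cones,
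with recovery in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Han proved that a signal in a finitely generated cone of rank $\gamma$,
whose generators lie in an open half-space, can be recovered from $\gamma$
magnitude measurements in $O(\gamma\log\gamma)$ operations. We give a
one-paragraph proof that needs no auxiliary lemma and lowers the cost to
$3\gamma-1$ operations. The measurement vectors are the translates of an
orthonormal basis by one vector, and the signal is recovered by subtracting one
number from all the measurements. The bound of $L-1+\Gamma$ measurements for a
union of $L$ cones of rank at most $\Gamma$ follows at once under the detection
criterion of Li and Han. That criterion turns out to be strictly stronger than
their definition of detectability, and an appendix proves the same bound for
the unions that it misses.
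\end{abstract}

\section{Introduction}
In real phase retrieval, an unknown $\vz\in\R^n$ is to be found, up to sign,
from numbers of the form
\[
b_k=|\ip{\vz}{\vf_k}|.
\]
A fixed family $\{\vf_k\}$ that serves all of $\R^n$ has at least $2n-1$
members \cite{BCE}. Y.~Li and D.~Han \cite{LH} showed that far fewer
measurements may be enough when $\vz$ belongs to a known union of cones. This
paper simplifies the proof of their result. We first fix the terminology.

\subsection{Notation and definitions}
We write $\vx\succ0$ when all entries of $\vx$ are positive, $\|\vx\|$ for the
Euclidean norm, and $\ve_1,\dots,\ve_n$ for the standard basis. The columns of
$\X=[\vx_1,\dots,\vx_m]\in\R^{n\times m}$ are the \emph{generators} of
\[
\cone(\X)=\{\theta_1\vx_1+\dots+\theta_m\vx_m:\ \theta_j\ge0\}.
\]
As in \cite{LH}, a vector $\vp$ with $\X^T\vp\succ0$ is an \emph{anchor}, and
the cone has the \emph{overlap property} if an anchor exists. For a union of
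cones (UoC) $\bigcup_{k=1}^L C_k$ with $C_k=\cone(\X_k)$, put
$V_k=\operatorname{span}C_k$ and $\Gamma=\max_k\dim V_k$.

\begin{defi}[\cite{LH}]\label{def}
A UoC is \emph{detectable} if there is a finite family
$\vg_1,\dots,\vg_\kappa$, called a detector, such that the numbers
$|\ip{\vz}{\vg_i}|$ determine, for every nonzero $\vz$ in the union, a unique
index $k$ with $\vz\in C_k$.
\end{defi}

\subsection{Goal, scheme and problem}
The scheme of \cite{LH} first detects the cone containing $\vz$ and then
recovers $\vz$ inside it. Its main theorem is the recovery theorem
\cite[Theorem 2.5]{LH}, and the only proof of it that we know is the original
one. That proof constructs $\gamma$ independent anchors by perturbation, and
combines them iteratively into an anchor whose discrete Fourier transform has
no zero. It then adds multiples of this anchor to its cyclic shifts and inverts
a circulant matrix by the FFT. Cones of lower rank form a second case.

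\begin{question}
Can one start from an arbitrary anchor, and obtain fast recovery without
Fourier analysis?
\end{question}

Subsection \ref{mainproof} answers this affirmatively. It can be read
independently of all the other proofs in the paper.

\subsection{Earlier results and the present contribution}
\subsubsection{Number of measurements}
We keep one idea from \cite[(3.19)]{LH}: after a large multiple of an anchor is
added to a vector, its magnitude measurement becomes linear on the cone. Known
references also appear in holography and affine phase retrieval \cite{GSWX}.
Our counts are those of \cite{LH}, namely $\gamma$ for one cone and
$L-1+\Gamma$ for a union. As there, the measurements for a union are chosen
sequentially, in the light of earlier outcomes.

\subsubsection{Number of operations}
We add the anchor to an orthonormal basis rather than to its own shifts. The
measurement matrix is then the identity plus a matrix of rank one. Inverting it
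is the simplest instance of the Sherman--Morrison formula \cite{SM}, which we
derive in one line. This removes Lemmas 3.1 and 3.2, Algorithm 2 and the FFT
from the argument of \cite{LH}, and replaces $O(\gamma\log\gamma)$ by
$3\gamma-1$. A related linear-time method is due to S.~X.-Y. Ni, M.-C. Yue,
K.-F. Cheung and A.~M.-C. So \cite{NYCS}. It uses a nonzero entry of the signal
as a reference, applies to all of $\R^n$, and takes up to $2n-1$ measurements.

Operations are counted as in \cite{LH}. Whatever depends only on the cones is
prepared in advance, and a signal is computed through its coordinates $c_k$ in
an orthonormal basis $\{\vu_k\}$ of the span of its cone. If $\gamma=n$, the
standard basis may be used, and the coordinates are the signal itself. If
$\gamma<n$, the expansion $\vz=\sum_kc_k\vu_k$ takes $O(\gamma)$ vector
operations, and \cite[Section III-B2]{LH} charges $O(\gamma)$ for it. In scalar
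operations this expansion costs $O(n\gamma)$, there as well as here.

\section{Detection and recovery in a union of cones}
Subsection \ref{secdet} treats detection, Subsection \ref{secrem} compares it
with Definition \ref{def}, and Subsection \ref{secrec} states the main results.

\subsection{Detection}\label{secdet}
The criterion of \cite[Theorem 2.1]{LH} asks that for each pair $k<l$ some
$\vg$ satisfy
\begin{equation}\label{crit}
\begin{aligned}
&\X_k^T\vg\succ0,\quad \X_l^T\vg=0,\\
\text{or}\quad&\X_l^T\vg\succ0,\quad \X_k^T\vg=0.
\end{aligned}
\end{equation}
The next argument is essentially that of \cite{LH} and is included for
completeness.

\begin{prop}\label{detect}
(i) Under \eqref{crit} the UoC is detectable, and the cone of a nonzero signal
is found with $L-1$ measurements and $L-1$ comparisons.

(ii) Suppose that no generator is zero and no cone is a line. Then \eqref{crit}
holds if and only if each pair of cones has a detector consisting of one
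vector.
\end{prop}

\begin{pf}
(i) Take two indices not yet discarded, named so that $\X_k^T\vg\succ0$ and
$\X_l^T\vg=0$. Discard $k$ if $|\ip{\vz}{\vg}|=0$, and $l$ otherwise. A cone
containing $\vz$ is never discarded, and one index is left after $L-1$ rounds.

(ii) One direction is (i) with $L=2$. Conversely, let $\vg$ detect
$C_k\cup C_l$. The ranges of $|\ip{\cdot}{\vg}|$ on $C_k\setminus\{0\}$ and
$C_l\setminus\{0\}$ are nonempty, disjoint and invariant under positive
scaling. After renaming, they are therefore $(0,\infty)$ and $\{0\}$. If
$\vx,\vy$ are generators of $C_k$ with $\ip{\vx}{\vg}>0>\ip{\vy}{\vg}$, then
$\ip{\vx}{\vg}\vy-\ip{\vy}{\vg}\vx$ lies in $C_k\cap\vg^\perp=\{0\}$. So if
both signs occurred, $C_k$ would be a line. Hence $\vg$ or $-\vg$ satisfies
\eqref{crit}.
\end{pf}

\subsection{A remark on detectability}\label{secrem}
\begin{remark}\label{gap}
In \cite[Theorem 2.1]{LH}, condition \eqref{crit} is also stated to be
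necessary for detectability, but the proof considers only detectors with one
vector. For general detectors necessity fails. The cones
\[
C_1=\{z_1\ge2|z_2|\},\qquad C_2=\{z_2\ge2|z_1|\}
\]
in $\R^2$, generated by $(2,\pm1)^T$ and $(\pm1,2)^T$, have anchors and are
told apart by comparing $|z_1|$ with $|z_2|$. Each spans $\R^2$, so
\eqref{crit} fails.

The exact condition for detectability is
\begin{equation}\label{disj}
C_k\cap C_l=C_k\cap(-C_l)=\{0\}\qquad(k\ne l).
\end{equation}
It is necessary because the index is unique and $\pm\vz$ have the same
measurements. It is sufficient because the measurements by all $\ve_i$ and
$\ve_i+\ve_j$ give all products $z_iz_j$, and hence $\vz$ up to sign.
\end{remark}

\subsection{Recovery}\label{secrec}
The following two theorems are \cite[Theorems 2.5 and 2.6]{LH} with the
logarithmic factor removed.

\begin{theorem}\label{main}
Let $\cone(\X)$ have the overlap property, and let
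$\gamma=\operatorname{rank}\X$. There are $\vf_1,\dots,\vf_\gamma\in\R^n$ such
that the numbers $b_k=|\ip{\vz}{\vf_k}|$ determine every $\vz\in\cone(\X)$
exactly. Given any orthonormal basis $\vu_1,\dots,\vu_\gamma$ of the span of
the cone, the $\vf_k$ can be chosen so that the coordinates of $\vz$ in that
basis are computed with $3\gamma-1$ arithmetic operations.
\end{theorem}

\begin{pf}
See Subsection \ref{mainproof}.
\end{pf}

\begin{theorem}\label{union}
Let $\bigcup_{k=1}^LC_k$ be detectable, and let every $C_k$ have the overlap
property. Then each signal in the union can be recovered, by detection followed
by recovery, with at most $L-1+\Gamma$ magnitude measurements and
$O(Ln)+O(\Gamma)$ operations.
\end{theorem}

\begin{pf}
Under \eqref{crit}, find the cone by Proposition \ref{detect}(i) and apply
Theorem \ref{main} to it. The zero signal is recovered whichever cone is
selected. This covers every union to which the proof in \cite{LH} applies. The
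further unions pointed out in Remark \ref{gap} are treated in the Appendix.
\end{pf}

\section{Proof of Theorem \ref{main}, the recovery formula, and its stability}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}
Take any anchor $\vp$, scaled so that $\ip{\vx_j}{\vp}\ge\|\vx_j\|$ for each of
the finitely many generators. Replacing $\vu_k$ by $-\vu_k$ where needed,
assume that $a_k:=\ip{\vu_k}{\vp}\ge0$. Put
\begin{equation}\label{design}
\vf_k=\vp+\vu_k,\qquad k=1,\dots,\gamma.
\end{equation}
Since $|\ip{\vx_j}{\vu_k}|\le\|\vx_j\|$, the functional $\ip{\cdot}{\vf_k}$ is
nonnegative on the generators, and hence on the cone. So for
$\vz=\sum_kc_k\vu_k$ in the cone,
\[
b_k=s+c_k,\qquad\text{where } s=\ip{\vz}{\vp}=\sum_ia_ic_i .
\]
Multiplying by $a_k$ and summing gives $\sum_ka_kb_k=(1+\sum_ka_k)\,s$.
Therefore
\begin{equation}\label{formula}
\boxed{\;c_k=b_k-\sum_{i=1}^{\gamma}\omega_ib_i,\qquad
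\omega_i=\frac{a_i}{1+\sum_ja_j}.\;}
\end{equation}
The weights $\omega_i$ do not depend on $\vz$. The sum $\sum_i\omega_ib_i$ is
computed once, with $2\gamma-1$ operations, and $\gamma$ subtractions finish
the recovery. Where the sign of $\vu_k$ was changed, subtracting in the
opposite order gives the original coordinate. \hfill$\blacksquare$

\begin{remark}
No fixed family of fewer than $\gamma$ vectors will do. Some nonzero $\vv$ in
the span of the generators would be orthogonal to all of them. For
$\vz=\sum_j\vx_j$ and small $\epsilon>0$, the signals $\vz$ and
$\vz+\epsilon\vv\neq\pm\vz$ would then lie in the cone and have equal
measurements.
\end{remark}

\subsection{Stability of the formula \eqref{formula}}
\begin{prop}
If \eqref{formula} is applied to $b_k+\eta_k$ with $|\eta_k|\le\eta$, then each
coordinate is in error by at most $2\eta$. The Euclidean error is thus at most
$2\sqrt{\gamma}\,\eta$.
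\end{prop}

\begin{pf}
The error in $c_k$ is $\eta_k-\sum_i\omega_i\eta_i$, and the $\omega_i$ are
nonnegative with sum less than $1$.
\end{pf}

This estimate concerns absolute noise for the unnormalized vectors
\eqref{design}. A wide cone requires a long $\vp$, and so long measurement
vectors.

\section{A numerical example}
Let the generators be $(1,\pm1,0)^T$ and $(1,0,\pm1)^T$. With $\vp=(2,0,0)^T$
and the standard basis, \eqref{design} gives $(3,0,0)^T$, $(2,1,0)^T$ and
$(2,0,1)^T$, and the weights are $(2/3,0,0)$. The signal $(4,-1,2)^T$ has
measurements $(12,7,10)$. Their weighted sum is $8$, and subtracting $8$ from
each returns $(4,-1,2)$.

\section{Appendix}
\subsection{Theorem \ref{union} without condition \eqref{crit}}
This appendix is needed only for unions that the argument of \cite{LH} does not
reach. It works in exact arithmetic with precomputed tables, and we claim no
stability for it. It uses three known tools: the comparison of two magnitudes,
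as in one-bit phase retrieval \cite{MR}; the greedy decoding of a
superincreasing sum, as in \cite{MH}; and Gordan's theorem \cite{G}. The last
says that, for a real matrix $\mathcal A$, either $\mathcal A^T\vg\succ0$ is
solvable or $\mathcal A\theta=0$ for some nonzero $\theta\ge0$.

By Theorem \ref{main} we may assume $L\ge2$. We also assume $\vz\ne0$, since
for $\vz=0$ all measurements vanish and the procedure returns $0$.

\emph{Exclusion rule.}
Fix $k<l$. If $\X_k\theta\pm\X_l\theta'=0$ with $\theta,\theta'\ge0$, then both
terms vanish by \eqref{disj}, and pairing with anchors gives $\theta=0$ and
$\theta'=0$. By Gordan's theorem, $[\X_k,\X_l]$ has an anchor $\vg$ and
$[\X_k,-\X_l]$ has an anchor $\vh$. Put $\vv_{kl}=\vg+\vh$ and
$\vv_{lk}=\vg-\vh$. Then for every ordered pair $k\ne l$,
\begin{equation}\label{compare}
\ip{\vx}{\vv_{kl}}>|\ip{\vx}{\vv_{lk}}|
\end{equation}
for all generators $\vx$ of $C_k$, and hence for all nonzero $\vx\in C_k$. So
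the following rule never discards the true index: discard $l$ if
$|\ip{\vz}{\vv_{kl}}|>|\ip{\vz}{\vv_{lk}}|$, and discard $k$ otherwise.

The finitely many inequalities \eqref{compare} for the generators survive small
perturbations of the $\vv_{kl}$. We may therefore assume, for every $j$, that
any $\dim V_j$ or fewer of these vectors have independent orthogonal
projections on $V_j$. Indeed, this only requires avoiding the zeros of finitely
many Gram determinants, each a nonzero polynomial.

\emph{Step 1: first exclusions.}
Apply the rule repeatedly to two surviving indices, but pause after
$r=\min\{\Gamma,2L-2\}$ measurements. Call the vectors used
$\vq_1,\dots,\vq_r$. They are distinct members of the family $\{\vv_{kl}\}$,
and $\lfloor r/2\rfloor$ indices have been discarded.

\emph{Step 2: relative signs.}
We find $y_i=\sigma\ip{\vz}{\vq_i}$ for $i\le r$, with one unknown sign
$\sigma$. If $r=1$, take $y_1=|\ip{\vz}{\vq_1}|$. Otherwise let $I$ be the set
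of $i$ with $\ip{\vz}{\vq_i}\ne0$, let $\epsilon_i$ denote the signs of these
numbers, and take one measurement with
\[
\vw=\sum_{i\in I}\frac{2^i\,\vq_i}{|\ip{\vz}{\vq_i}|}.
\]
The result is $\sum_{i\in I}\sigma\epsilon_i2^i$ for some $\sigma=\pm1$. The
largest term outweighs all the others together, so it has the sign of the sum.
Subtracting it and repeating gives every $\sigma\epsilon_i$.

\emph{Step 3: remaining exclusions.}
If several indices survive, then $r=\Gamma$, so the projections of the $\vq_i$
span every $V_j$. For each $j$ and each $\vv\in\{\vv_{kl}\}$ there are thus
precomputed $\lambda_i$ with
$\ip{\cdot}{\vv}=\sum_i\lambda_i\ip{\cdot}{\vq_i}$ on $V_j$. Call
$|\sum_i\lambda_iy_i|$ the prediction of $j$ for $\vv$. It equals
$|\ip{\vz}{\vv}|$ if $\vz\in C_j$.

Take two surviving indices $k,l$. If their predictions differ for $\vv_{kl}$ or
for $\vv_{lk}$, measure with one such vector and discard an index whose
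prediction is wrong. If they agree for both, apply the exclusion rule to the
predictions, which are correct whenever $k$ or $l$ is the true index. Each
exclusion thus keeps the true index and needs at most one measurement. Continue
until one index $j$ is left.

\emph{Step 4: recovery.}
Let $\gamma=\dim V_j$, and let $c_k$ be the coordinates of $\vz$ in an
orthonormal basis $\{\vu_k\}$ of $V_j$. If $r\ge\gamma$, the numbers
$\sigma c_k$ are precomputed linear combinations of the $y_i$. Pairing
$\sigma\vz$ with an anchor of $C_j$ then reveals $\sigma$.

If $r<\gamma$, then $r=2L-2$, so the last exclusion took place in Step 1. It
involved $j$, so by \eqref{compare} one of the vectors used, say $\vq_d$, is an
anchor of $C_j$, and $\sigma$ is the sign of $y_d$. Extend the projections of
the $\vq_i$ to a basis of $V_j$ by $\gamma-r$ of the $\vu_k$. For each of
these, measure with $t\vq_d+\vu_k$, where $t$ is fixed so that
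$t\ip{\vx}{\vq_d}\ge\|\vx\|$ on the generators of $C_j$. As in Subsection
\ref{mainproof}, the result is $t|y_d|+c_k$, which gives $c_k$. The other $r$
coordinates are precomputed linear combinations of these $c_k$ and the
$\sigma y_i$.

\emph{Cost.}
Steps 1 and 4 together use $\max\{r,\gamma\}\le\Gamma$ measurements. Steps 2
and 3 together use at most $L-1$, because Step 2 takes its one measurement only
when Step 1 has already discarded an index. The number of operations is
$O(rn+Lr+r\gamma)$. This is $O(Ln)$, since $r\le2L$ and $r,\gamma\le n$.
\hfill$\blacksquare$

\end{document}
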